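# Convergence and Loss Bounds for Bayesian Prediction of Entangled Quantum Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes mixture $\xi$ over a countable class $\mathcal M$ predicts every $\mu\in\mathcal M$ with total Hellinger error at most $\ln w_\mu^{-1}$, whatever the alphabet and the dependence between symbols. We prove a counterpart for sources that emit quantum systems. The systems may have any finite dimension and may be arbitrarily entangled across time. The source is run only once. We construct a measurement policy under which the expected number of rounds where the posterior state $\xi_t$ has Hellinger error at least $\varepsilon$ is $\varepsilon^{-1}\,\mathrm{polylog}\,(1/(\varepsilon w_\mu))$. The bound depends on neither dimension nor horizon. For every bounded loss, the Bayes scheme then has excess loss $O(\sqrt{L_\mu H}+H)$ over $n$ rounds, where $H=\mathrm{polylog}(n/w_\mu)$. Without quantum memory the error can be of order $1/w_\mu$. The main tool is a joint measurement theorem: any $N$ averages of bounded observables over $O(\log^3N)$ systems can be measured together with small bias, even on entangled states.

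## 1 Introduction

**Setup.** Solomonoff [Sol78] and Hutter [Hut03] showed that ignorance of the true distribution $\mu$ costs little in sequence prediction. The cost is logarithmic in the prior weight $w_\mu$. It does not grow with the alphabet, and no independence, stationarity or mixing is required. This generality is what makes the bounds a theory of induction.

The theory assumes that the data can be read completely. If a source emits quantum systems, the observer has to choose a measurement, and that choice excludes others. The hypotheses in $\mathcal M$ may disagree about exponentially many incompatible observables. Any fixed measurement yields a classical sequence to which [Hut03] applies, but predicting that sequence says little about the other observables. We ask whether some way of measuring makes the Bayes forecast of the *whole state* of the next system accurate, again with no assumption on the source.

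The answer is yes, with $\ln w_\mu^{-1}$ replaced by a power of a logarithm. Correlations are the main difficulty. Suppose a source draws $N$ hidden bits and repeats them for a long time, and hypothesis $i$ says that bit $i$ is slightly biased. The repetitions do not identify the hypothesis, and the forecasts disagree until bit $i$ has been observed. Since $i$ is unknown, all $N$ bits must be observed, and quickly. For a quantum source, the corresponding observables need not commute. For an entangled source, they need not have underlying joint values.

**Contents.** Section 2 defines the model. Section 3 states the convergence theorem and the joint measurement theorem, and compares them with earlier work. Section 4 derives loss bounds. Section 5 contains the main proofs. Section 6 gives two limits on what can be achieved. Section 7 discusses what remains open.

## 2 Preliminaries

**Quantum sources.** In round $t$ a system $A_t$ with space $\mathbb C^{\mathcal X}\otimes\mathbb C^{d_t}$ arrives. The first factor holds a symbol $x_t$ from a finite alphabet $\mathcal X$. A *source* $\rho$ is a sequence of density matrices $\rho_{1:n}$ on $A_1\dots A_n$ that are consistent under partial trace and block diagonal in the symbols. If all $d_t=1$, this is a probability distribution on sequences. If $|\mathcal X|=1$, it is an arbitrary state of a quantum chain.

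**Policies and posteriors.** When $A_t$ arrives, its symbol is read and the system is stored. A *policy* may then toss coins and apply measurements (POVMs) to sets of stored systems, which are thereby used up. The *record* $c$ lists all symbols, coins and outcomes so far. We write $\rho(c)$ for its probability. The *posterior* $\rho_t$ is the state of $A_t$ conditional on the record before round $t$.

We use two consequences of the fact that operations on different systems commute.

- **(N1)** While a set of systems is left untouched, its conditional state is a martingale with respect to the record.
- **(N2)** The joint law of the present record and the outcome of a measurement on these systems is the same whether the measurement is made now or later, whatever is done to other systems in between.

**Mixtures.** Let $\mathcal M$ be a countable class of sources with weights $w_\nu>0$ summing to one, and put $\xi=\sum_\nu w_\nu\nu$. For every policy, linearity gives
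$$\xi(c)\ge w_\nu\,\nu(c),\qquad \xi_t=\sum_\nu\frac{w_\nu\nu(c)}{\xi(c)}\,\nu_t. \tag{1}$$
Thus $\xi_t$ is the ordinary Bayes forecast. Unless stated otherwise, $\mathbf P$ and $\mathbf E$ refer to the true source $\mu\in\mathcal M$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a matrix, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|$ the operator norm. All implied constants are absolute.

**Distance measures.** For states $\rho,\sigma$ define
$$h(\rho,\sigma)=\max\sum_e(\sqrt{p_e}-\sqrt{q_e})^2,\qquad p_e=\langle e|\rho|e\rangle,\quad q_e=\langle e|\sigma|e\rangle,$$
where the maximum is over orthonormal bases. This is the squared Bures distance [FC95]. For $0\le\ell\le I$,
$$\big|\sqrt{\operatorname{Tr}\rho\ell}-\sqrt{\operatorname{Tr}\sigma\ell}\,\big|\le\sqrt{h(\rho,\sigma)},\qquad \|\rho-\sigma\|_1\le2\sqrt{h(\rho,\sigma)}. \tag{2}$$
The first bound is the triangle inequality in an eigenbasis of $\ell$. The second is Cauchy–Schwarz in an eigenbasis of $\rho-\sigma$. We put $h_t=h(\mu_t,\xi_t)$ and $H_n=\sum_{t\le n}\mathbf E[h_t]$.

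**Known inequalities.** For positive definite $S$ let
$$\mathcal D_S(X)=\int_0^\infty(S+u)^{-1}X(S+u)^{-1}\,du.$$
This map is completely positive and self-adjoint, and $\mathcal D_S(S)=I$. Lieb's triple matrix inequality [Lie73] states that for positive definite $R,S,T$,
$$\operatorname{Tr}\exp(\ln R-\ln S+\ln T)\le\operatorname{Tr}R\,\mathcal D_S(T). \tag{3}$$
Burkholder's inequality [Bur88] states that for martingale differences $D_j$ and $p\ge2$,
$$\Big\|\sum D_j\Big\|_p\le(p-1)\Big\|\big(\sum D_j^2\big)^{1/2}\Big\|_p. \tag{4}$$
Finally, Chernoff's bound and $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ give, for a binomial variable $Z$,
$$\Pr\big[\,|\sqrt Z-\sqrt{\mathbb EZ}|>\sqrt u\,\big]\le2e^{-u}. \tag{5}$$

## 3 Convergence of $\xi$ to $\mu$

**Theorem 1 (Convergence of $\xi$ to $\mu$).** *There is an absolute constant $C$ with the following property. For every countable weighted class $\mathcal M$ of sources there is a policy such that, for all $\mu\in\mathcal M$, all $\varepsilon,\delta\in(0,\frac12]$ and all $n\ge2$,*

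$$\begin{array}{rl}
i)&\mathbf P\Big[\sum_{t=1}^\infty(h_t-\varepsilon)_+>C\ln^{14}\frac1{\varepsilon\delta w_\mu}\Big]\le\delta,\\[1.5ex]
ii)&\sum_{t=1}^\infty\mathbf E[(h_t-\varepsilon)_+]\le C\ln^{14}\frac1{\varepsilon w_\mu},\\[1.5ex]
iii)&\mathbf E\big[\#\{t:h_t\ge\varepsilon\}\big]\le C\varepsilon^{-1}\ln^{14}\frac1{\varepsilon w_\mu},\\[1.5ex]
iv)&H_n\le C\ln^{14}\frac n{w_\mu},\\[1.5ex]
v)&\|\mu_t-\xi_t\|_1\to0\quad\text{with probability 1.}
\end{array}$$

**Proof.** Part $(i)$ is proved in Section 5. The other parts follow after enlarging $C$. Integrating the tail bound $(i)$ gives $(ii)$. Applying $(ii)$ with $\varepsilon/2$ gives $(iii)$, and with $\varepsilon=1/n$ gives $(iv)$. By $(iii)$, each positive level is exceeded finitely often almost surely, so $(v)$ follows from (2). $\square$

For example, let $\mathcal M$ contain all computable quantum sources, with $w_\nu\propto2^{-K(\nu)}$. Then the expected number of $\varepsilon$-errors is at most $\varepsilon^{-1}$ times a polynomial in $K(\mu)$ and $\ln\varepsilon^{-1}$, however fast the dimensions $d_t$ grow.

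The proof rests on the following result.

**Theorem 2 (Joint measurement).** *Let $B_1,\dots,B_m$ be finite-dimensional systems, with $m$ divisible by 3. Let $0\le\Pi_{g,i}\le I$ act on $B_g$, for $i=1,\dots,N$. There is a POVM $(E_y)_{y\in\{0,1\}^N}$ on $B_1\dots B_m$ such that for every $i$,*
$$\Big\|\sum_{y:\,y_i=1}E_y-\frac1m\sum_{g=1}^m\Pi_{g,i}\Big\|\le\lceil\log_2N\rceil\sqrt{\frac{6\ln(2N)}m}.$$

Giving each index its own randomly chosen system would require $m\ge N$. Theorem 2 achieves small constant bias with $m=O(\log^3N)$. Because it is an operator norm bound, it holds on entangled inputs.

**Relation to earlier results.** In the classical case, [Hut03, Thm. 1] gives $H_n\le\ln w_\mu^{-1}$. For quantum data, Chung and Lin [CL21] learn from a class of $N$ hypotheses with $\mathrm{polylog}\,N$ samples. Fanizza, Quek and Rosati [FQR24] treat infinite classes and misspecification, building on shadow tomography [Aar18] and threshold search [BO21]. These results assume independent systems and produce an answer after the whole sample has been collected. Correlated systems can be handled with de Finetti theorems [BH13, FKMO24], whose bounds involve the local dimension.

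The closest work in aim is that of Hiroka, Hsieh and Shirakawa [HHS26], who formulate universal induction for correlated quantum sources. In each round their learner is given the measurement whose result it must predict, together with a copy of the conditional state of the past. Here the forecast is an explicit density matrix, accurate for all measurements at once. All forecasts come from a single run, in which every measurement uses up data.

Theorem 2 is related to Ogata's theorem [Oga13] on approximating macroscopic observables by commuting ones. Her conclusion is stronger, but it is asymptotic in $m$ for fixed $N$ and fixed local dimension. On identical independent inputs, Theorem 2 is a form of shadow tomography. Our contribution is a bound for all inputs, with no dimension in it.

## 4 Loss Bounds

**Setup.** Before round $t$ an action $y\in\mathcal Y$ is chosen. Its expected loss in state $\rho$ is $\operatorname{Tr}\rho\,\ell_y$, where $0\le\ell_y\le I$ acts on $A_t$ and may depend on $t$. The scheme $\Lambda_\rho$ chooses a minimizer of $\operatorname{Tr}\rho_t\ell_y$, which we assume exists. Let $l_t^\Lambda=\operatorname{Tr}\mu_t\ell_{y_t}$ be the true expected loss of a scheme $\Lambda$, and put $L_n^\Lambda=\sum_{t\le n}\mathbf E[l_t^\Lambda]$.

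**Theorem 3 (Loss bound).** *Under the policy of Theorem 1, for every such loss and every scheme $\Lambda$ that uses the record and may know $\mu$,*
$$L_n^{\Lambda_\xi}-L_n^\Lambda\le4\sqrt{L_n^\Lambda H_n}+4H_n,\qquad H_n\le C\ln^{14}\frac n{w_\mu}.$$
*Moreover, $l_t^{\Lambda_\xi}-l_t^{\Lambda_\mu}\to0$ with probability 1.*

**Proof.** Let $y$ and $y'$ be the actions of $\Lambda_\xi$ and $\Lambda$. By (2) and the choice of $y$,
$$\sqrt{\operatorname{Tr}\mu_t\ell_y}\le\sqrt{\operatorname{Tr}\xi_t\ell_y}+\sqrt{h_t}\le\sqrt{\operatorname{Tr}\xi_t\ell_{y'}}+\sqrt{h_t}\le\sqrt{\operatorname{Tr}\mu_t\ell_{y'}}+2\sqrt{h_t}.$$
The last assertion follows from $h_t\to0$. Minkowski's inequality for $\sum_t\mathbf E$ gives $(L_n^{\Lambda_\xi})^{1/2}\le(L_n^\Lambda)^{1/2}+2H_n^{1/2}$. Squaring finishes the proof. $\square$

The policy does not depend on the loss. One admissible $\Lambda$ is the best scheme that knows $\mu$ and sees the symbols $x_{<t}$. Its loss does not depend on our measurements, and for $d_t=1$ it is the informed predictor of [Hut03]. Section 6 shows that the competitor cannot also be allowed to choose its own measurements.

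## 5 Convergence Proof

**Main steps.** We first derive Theorem 1$(i)$ from a concentration inequality for many incompatible sequences of projectors, Lemma 4. We then prove Theorem 2, use it to count outcomes in one block of systems, and combine blocks of all dyadic lengths to prove Lemma 4.

A *pool with parameter* $J\ge2$ receives each arriving system with probability $1/J$, as decided by a fresh coin. The rest of the policy does not touch these systems. Before round $t$, projectors $P_{t,i}$ on $A_t$ are specified as functions of the record, for at most $2^J$ indices $i$. A round is *active* if some $P_{t,i}\ne0$. We require that on every record at most $2^J$ rounds are active.

**Lemma 4 (Tracking).** *There are a number $\gamma=\gamma(J)$ with $1\le\gamma=O(J^{13/2})$ and a rule for measuring the pool with the following property. For each $n$, the experiment can be stopped after round $n$ and completed by further measurements that produce numbers $\hat F_i$. Neither the rule nor the completion depends on the source. For every source $\rho$, every $i$ and every $\lambda\ge\gamma^2$ such that*
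$$F_i^\rho:=\sum_{t\le n}\operatorname{Tr}\rho_tP_{t,i}\le\lambda\quad\text{almost surely},$$
*we have $\|\hat F_i-F_i^\rho\|_J\le6\gamma\sqrt\lambda$, where the norm is taken under $\rho$.*

The completion is used only in the analysis.

*The policy.* Let $k_0$ be a large absolute constant. For each $k\in\{k_0,2k_0,4k_0,\dots\}$ we run a pool with $J=6k$. The probabilities $1/J$ sum to less than one, so the pools can be disjoint. Unassigned systems are discarded.

The indices of pool $k$ are the triples $i=(\nu,b,\eta)$ with $w_\nu\ge2^{-k}$, $b\in\{0,\dots,k-1\}$ and $\eta=\pm1$. There are at most $2k2^k\le2^J$ of them.

If $\nu$ gives the present record probability zero, put $P_{t,i}=0$. Otherwise fix a basis attaining $h(\nu_t,\xi_t)$, with outcome probabilities $p_e$ under $\nu_t$ and $q_e$ under $\xi_t$. Let $Q_{t,i}$ project onto the basis vectors that satisfy
$$2^{-b-1}(p_e+q_e)<\eta\,(p_e-q_e)\le2^{-b}(p_e+q_e). \tag{6}$$
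Define
$$g_{t,i}=\operatorname{Tr}(\nu_t+\xi_t)Q_{t,i},\qquad\lambda_b=(144\cdot2^b\gamma)^2.$$
Call round $t$ *heavy* for $i$ if $g_{t,i}\ge4^{-k}$. Say that $i$ has *overflowed* once the sum of $g_{t,i}$ over its heavy rounds, including the present round, exceeds $\lambda_b$. Put $P_{t,i}=Q_{t,i}$ if the round is heavy and $i$ has not overflowed. Otherwise put $P_{t,i}=0$.

Each index has at most $4^k\lambda_b$ nonzero projectors. The number of active rounds is therefore $O(k^{14}2^{5k})$, which is at most $2^J$ if $k_0$ is large enough. We measure each pool by the rule of Lemma 4. The projectors for round $t$ depend only on the policy in earlier rounds, so this defines the policy recursively.

*Overflow is unlikely.* Let $k$ be the smallest pool index with $2^{-k}\le\varepsilon\delta w_\mu$. Then $k=O(\ln\frac1{\varepsilon\delta w_\mu})$. Fix $i=(\mu,b,\eta)$ and $n$.

By construction, $F_i^\mu$ and $F_i^\xi$ are at most $\lambda_b$. Apply Lemma 4 once under $\mu$ and once under $\xi$. By (1), an $L^J$ norm under $\mu$ is at most $w_\mu^{-1/J}\le2$ times the same norm under $\xi$. Hence, under $\mu$,
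$$\|F_i^\mu-F_i^\xi\|_J\le18\gamma\sqrt{\lambda_b}.$$
If $i$ has overflowed by round $n$, then $F_i^\mu+F_i^\xi>\lambda_b-2\ge\lambda_b/2$. In that case (6) gives
$$|F_i^\mu-F_i^\xi|\ge2^{-b-2}\lambda_b=36\gamma\sqrt{\lambda_b}.$$
By Markov's inequality this has probability at most $2^{-J}$. Let $n\to\infty$ and sum over $(b,\eta)$. With probability at least $1-2k2^{-6k}\ge1-\delta$, no index of $\mu$ ever overflows.

*Without overflow the error is small.* We use
$$(\sqrt{p_e}-\sqrt{q_e})^2\le\frac{(p_e-q_e)^2}{p_e+q_e}.$$
The vectors belonging to index $i=(\mu,b,\eta)$ contribute at most $4^{-b}g_{t,i}$ to $h_t$. The vectors belonging to no index contribute at most $2\cdot4^{-k}$. The indices for which $t$ is not heavy contribute at most $2k4^{-k}$. Since $(2k+2)4^{-k}\le2^{-k}\le\varepsilon$,
$$\sum_t(h_t-\varepsilon)_+\le\sum_{b,\eta}4^{-b}\lambda_b=2k\cdot144^2\gamma^2=O(k^{14}).$$
This proves Theorem 1$(i)$, given Lemma 4. $\square$

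**An entropy inequality.** We use the standard quantum mutual information $I$ in nats, and superscripts denote marginals.

The following estimate uses the trace inequality method of Sutter, Berta and Tomamichel [SBT17]. Closely related inequalities appear in [BT24, GJLL22], and the measurement $(M_\theta)$ appears in [BeT23]. We include the short proof of the form we need.

**Lemma 5.** *Let $\tau_\theta$ be finitely many positive definite matrices on $QA$ whose sum $\rho$ is a state. Put*
$$M_\theta=\mathcal D_{\rho^Q}(\tau_\theta^Q),\qquad\tilde\tau_\theta=\operatorname{Tr}_Q[(M_\theta\otimes I)\rho].$$
*Then, in the state $\bigoplus_\theta\tau_\theta$,*
$$\sum_\theta\|\tau_\theta^A-\tilde\tau_\theta\|_1\le\sqrt{2I(\theta;A\mid Q)}.$$

**Proof.** The $M_\theta$ are positive definite and sum to $I$. For Hermitian $K_\theta$ on $A$ let
$$G_\theta=\ln\rho-\ln(\rho^Q\otimes I)+\ln(\tau_\theta^Q\otimes e^{K_\theta}).$$
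Nonnegativity of relative entropy, followed by (3), gives
$$\begin{aligned}
I(\theta;A\mid Q)-\sum_\theta\operatorname{Tr}\tau_\theta^AK_\theta&=\sum_\theta\operatorname{Tr}\tau_\theta(\ln\tau_\theta-G_\theta)\\
&\ge-\ln\sum_\theta\operatorname{Tr}e^{G_\theta}\ \ge\ -\ln\sum_\theta\operatorname{Tr}\tilde\tau_\theta e^{K_\theta}.
\end{aligned}$$
In an eigenbasis of $\tau_\theta^A-\tilde\tau_\theta$, let $p_{\theta e}$ and $\tilde p_{\theta e}$ be the diagonal entries of the two matrices. Both are probability distributions on pairs $(\theta,e)$. Take $K_\theta$ diagonal with entries $\ln(p_{\theta e}/\tilde p_{\theta e})$. The right side then vanishes, so $I(\theta;A\mid Q)$ is at least the relative entropy of $p$ with respect to $\tilde p$. Pinsker's inequality completes the proof. $\square$

**Proof of Theorem 2.** We construct a map that doubles the number of systems and nearly preserves the relevant one-system marginals. After $\lceil\log_2N\rceil$ doublings, every index can be given its own system. Iterated recovery maps were used to build extensions in [LW18], and the use of the chain rule follows [BH13].

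*Reductions.* Embed each $B_g$ in $\bigoplus_gB_g$ and put $\Pi_i=\bigoplus_g\Pi_{g,i}$. A POVM on the enlarged systems can be compressed to the original ones. We may therefore assume that the systems are identical and $\Pi_{g,i}=\Pi_i$. Write $\bar\Pi_i$ for the average over the systems, $E^i=\sum_{y:y_i=1}E_y$, and $m=3s$.

Let $\theta=(i,\eta)$ range over the $2N$ pairs with $\eta=\pm1$. Then
$$\max_i\|E^i-\bar\Pi_i\|=\max_{(\tau_\theta)}\sum_{\theta=(i,\eta)}\eta\operatorname{Tr}\tau_\theta(E^i-\bar\Pi_i), \tag{7}$$
where $\tau_\theta\ge0$ and $\sum_\theta\operatorname{Tr}\tau_\theta=1$. The sum is affine in each of $E$ and $\tau$, and both range over compact convex sets. By the minimax theorem, it suffices to find a good POVM for each fixed family $(\tau_\theta)$.

The POVM may begin with a random permutation of the systems, which leaves $\bar\Pi_i$ unchanged. So we may assume that each $\tau_\theta$ is permutation invariant. By continuity, we may also assume that it is positive definite. Put $\rho=\sum_\theta\tau_\theta$, and let a superscript $(j)$ denote the marginal on the first $j$ systems.

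*The doubling map.* For a matrix $X$ on $s$ systems, define a matrix on $2s$ systems by
$$\Phi(X)=\frac1s\sum_{j=0}^{s-1}\operatorname{Tr}_{1..j}\Big[\big(\mathcal D_{\rho^{(j)}}(X^{(j)})\otimes I\big)\,\rho^{(j+2s)}\Big].$$
The map $\Phi$ preserves the trace, has permutation invariant outputs, and sends $\rho^{(s)}$ to $\rho^{(2s)}$.

For $R\ge0$, the map $Y\mapsto\operatorname{Tr}_1[(Y\otimes I)R]$ is transposition followed by the completely positive map with Choi matrix $R$. A transposition can be moved past a completely positive map by conjugating its Kraus operators. Hence $\Phi$ is transposition followed by a completely positive map. The same then holds for $\Phi^{\otimes r}$, with transposition of the whole input. In particular, **every tensor power of $\Phi$ is positive.**

Let $\Psi(X)=\Phi(X)^{(s)}$, which is the marginal on either half of the output. Call $(\omega_\theta)$ a *decomposition* if its $2N$ members are positive definite, permutation invariant, and sum to $\rho^{(s)}$. Since $\Psi$ is positive and fixes $\rho^{(s)}$, it maps decompositions to decompositions.

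Given a decomposition, apply Lemma 5 to $(\omega_\theta^{(j+1)})$ for each $j<s$, with $Q=B_1\dots B_j$ and $A=B_{j+1}$. Concavity of the square root and the chain rule yield
$$\sum_\theta\|\Psi(\omega_\theta)^{(1)}-\omega_\theta^{(1)}\|_1\le\frac1s\sum_{j<s}\sqrt{2I(\theta;B_{j+1}\mid B_1\dots B_j)}\le\sqrt{\frac{2\ln(2N)}s}. \tag{8}$$
The last step uses $I(\theta;B_1\dots B_s)\le\ln(2N)$, which holds because $\theta$ is classical.

*The measurement.* Let $D=\lceil\log_2N\rceil$. Keep the first $s$ systems and apply
$$\Phi,\ \Phi^{\otimes2},\ \dots,\ \Phi^{\otimes2^{D-1}}$$
in turn. This yields $2^D\ge N$ groups of $s$ systems. Obtain $y_i$ by measuring $\{\Pi_i,I-\Pi_i\}$ on the first system of group $i$.

The map from the input state to the distribution of $y$ is linear, positive and normalized. It is therefore given by a POVM, although $\Phi$ itself need not be a physical channel.

Because $\Phi$ preserves the trace, the marginal of each group on input $\tau_\theta$ is $\Psi^D(\tau_\theta^{(s)})$. The sum in (7) is thus at most
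$$\sum_\theta\|\Psi^D(\tau_\theta^{(s)})^{(1)}-\tau_\theta^{(1)}\|_1.$$
Applying (8) $D$ times bounds this by $D\sqrt{2\ln(2N)/s}$. $\square$

**Counting in one block.** The next lemma spends a small fraction of a block to estimate counts on the remaining systems, for all indices at once.

**Lemma 6.** *Let $J\ge2$. Consider at most $2^J$ systems and, for each of at most $2^J$ indices $i$, a projector on each system. There is a procedure that keeps each system independently with probability $1-1/J$, uses up the others, and outputs numbers $a_i\ge0$ with the following property.*

*Fix $i$ and any joint state. Let $Y$ be the number of kept systems that yield 1 when their $i$-th projectors are measured, divided by $1-1/J$. Then*
$$\|a_i-\sqrt Y\|_{2J}\le\kappa. \tag{9}$$
*If instead the $i$-th projectors are measured on all systems, and $z$ of them yield 1, then*
$$\|\sqrt z-\sqrt Y\|_{2J}\le\kappa. \tag{10}$$
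*Here $\kappa$ depends only on $J$, and $1\le\kappa=O(J^4)$.*

**Proof.** Put $V=2^J$ and $\delta_0=2^{-2J^2}$. Choose $m=O(J^3)$ so that Theorem 2 has error at most $\frac1{16}$ for $V^2$ indices. Choose an odd $r=O(J^2)$ with $2V2^{-r}\le\delta_0/2$, and put $q=1/(Jmr)$.

Independently assign each system to one of $mr$ groups, each with probability $q$, and otherwise keep it. Let $Z_{g,i}$ be $1/q$ times the sum of the $i$-th projectors in group $g$.

Split the groups into $r$ batches of $m$. In each batch apply Theorem 2, with the groups as systems, to the spectral projectors
$$\mathbf 1\big[\sqrt{Z_{g,i}}\ge v\big],\qquad v=1,\dots,V,$$
indexed by $(i,v)$. Let $a_i$ be the number of $v$ for which a majority of batches answer 1. All of $a_i$, $\sqrt z$ and $\sqrt Y$ lie in $[0,V]$.

Fix $i$. Choose $u=O(J^2)$ with $4(mr+1)e^{-u}\le\delta_0/2$, and put $\kappa_0=\sqrt{u/q}=O(J^4)$.

First suppose that the $i$-th projectors are measured on all systems. The assignment is independent of the outcomes. By (5), except with probability $\delta_0/4$, the number $\sqrt Y$ and all $\sqrt{Z_{g,i}}$ are within $\kappa_0$ of $\sqrt z$. Since $V\delta_0^{1/(2J)}=1$, this proves (10) for $\kappa\ge\kappa_0+1$.

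Now consider the actual procedure. Condition on the assignment and on $Y$, which we may measure first. Define
$$R=\bigotimes_g\mathbf 1\big[\,|\sqrt{Z_{g,i}}-\sqrt Y|\le2\kappa_0\big].$$
By the previous paragraph, the expectation of $I-R$, averaged over the conditioning, is at most $\delta_0/4$.

Call an answer to $(i,v)$ *wrong* if it is 0 and $v\le\sqrt Y-2\kappa_0$, or if it is 1 and $v>\sqrt Y+2\kappa_0$. For each such $v$, the threshold projectors of the groups all act as the identity, or all act as zero, on the range of $R$. By Theorem 2, the effect of a wrong answer in one batch has norm at most $\frac1{16}$ after compression by that batch's factors of $R$.

The batches are different tensor factors. The compressed effect of a wrong majority therefore has norm at most $2^r16^{-r/2}=2^{-r}$. Let $W$ be the effect of the event that some majority for index $i$ is wrong. Then
$$W\le2RWR+2(I-R)W(I-R)\le2V2^{-r}I+2(I-R).$$
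This event thus has probability at most $\delta_0$. Outside it, $|a_i-\sqrt Y|\le2\kappa_0+1$. Hence (9) holds with $\kappa=2\kappa_0+2$. $\square$

**Proof of Lemma 4.** We decompose the sum into one martingale per dyadic scale, as in the classical theory of dependent sequences [PU05]. Lemma 6 keeps the increments small.

*The rule.* Number the active rounds as steps $1,\dots,2^J$, and discard pool systems from other rounds. A *block of level $j$*, for $0\le j\le J$, is a dyadic interval of $2^j$ steps. At the end of each step, process all blocks that end there, in order of increasing level. At level 0 nothing is measured. At higher levels, apply Lemma 6 to the pool systems of the block that are still stored.

To complete the experiment after round $n$, add empty steps until there are $2^J$, and process the remaining blocks. All times below are then bounded stopping times.

Fix $i$ and $\rho$. In this proof, $\mathbb E$ and all norms refer to $\rho$. Put
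$$\beta_j=J(1-1/J)^{-j}\le4J,\qquad K=2\sqrt J\,\kappa.$$
The weight $\beta_j$ is the reciprocal of the probability that a system enters the pool and survives level $j$. For a block $B$ of level $j$, with halves $B'$ and $B''$ if $j\ge1$, define:

- $X_B$: the observable $\beta_j\sum P_{t,i}$, summed over the pool systems of $B$ that remain just after $B$ is processed. The same symbol denotes its outcome if it is measured at that time.
- $u_B$: the conditional expectation of $X_B$ given the record at that time.
- $v_B$: the sum $u_{B'}+u_{B''}$ if $j\ge1$. For $j=0$ it is $\operatorname{Tr}\rho_tP_{t,i}$, or 0 for an empty step.
- $a_B$: the output $a_i$ of Lemma 6 multiplied by $\sqrt{\beta_{j-1}}$ if $j\ge1$, and 0 if $j=0$.

*Martingale property.* Given the record before the first step of $B$, the difference $u_B-v_B$ has mean zero.

At level 0, the weight $\beta_0$ compensates for the pool coin. Reading the symbol does not change the average of a block diagonal state.

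At higher levels, $\beta_j/\beta_{j-1}$ compensates for the sampling. So the mean of $u_B$, given the record just before $B$ is processed, equals the conditional expectation of $X_{B'}+X_{B''}$ at that time. The systems in these two observables have not been touched since their own blocks were processed. The claim follows from (N1).

Thus, on each level, the $u_B-v_B$ form a martingale difference sequence.

*Size of the increments.* For every block,
$$\|a_B-\sqrt{X_B}\|_{2J}\le K. \tag{11}$$
For $j\ge1$ this is (9). For $j=0$ it follows from $X_B\le J$.

Let $j\ge1$ and put $\bar a=(a_{B'}^2+a_{B''}^2)^{1/2}$. Consider the experiment in which the $i$-th projectors are measured on all stored pool systems of $B$, in place of $B$'s joint measurement. Then $X_B$, $X_{B'}$ and $X_{B''}$ are jointly defined. By (N2), inequality (11) still holds for $B'$ and $B''$. Together with (10), this gives
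$$\|\sqrt{X_B}-\bar a\|_{2J}\le3K.$$
By (N2) again, the law of $(X_B,\bar a)$ is the same in the actual experiment.

For any $a\ge0$ determined by the record $c$ just after $B$ is processed, the triangle inequality in conditional $L^2$ gives
$$|\sqrt{u_B}-a|\le\mathbb E\big[(\sqrt{X_B}-a)^2\mid c\big]^{1/2}.$$
By Jensen's inequality, the preceding bounds therefore imply
$$\|\sqrt{u_B}-a_B\|_{2J}\le K,\qquad\|\sqrt{u_B}-\bar a\|_{2J}\le3K. \tag{12}$$
The first of these holds on every level. Applied to both halves, it gives $\|\sqrt{v_B}-\bar a\|_{2J}\le2K$. Hence
$$\|\sqrt{u_B}-\sqrt{v_B}\|_{2J}\le5K. \tag{13}$$
This also holds at level 0, where $u_B\le J$ and $v_B\le1$.

*Summing over levels.* Let $U_j$ be the sum of the $u_B$ on level $j$, and put $U_{-1}=F_i^\rho$. The $v_B$ on level $j$ then sum to $U_{j-1}$. Write $e_j=\|U_j\|_J$.

Let $M_j$ be the maximum of $|\sqrt{u_B}-\sqrt{v_B}|$ on level $j$. There are at most $2^J$ blocks, so (13) gives $\|M_j\|_{2J}\le5\sqrt2K$. Also,
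$$\sum_{B\text{ of level }j}(u_B-v_B)^2\le2M_j^2\,(U_j+U_{j-1}).$$
Burkholder's inequality (4) and Hölder's inequality yield
$$\|U_j-U_{j-1}\|_J\le10JK\big(\sqrt{e_j}+\sqrt{e_{j-1}}\big). \tag{14}$$
In particular, $\sqrt{e_j}\le\sqrt{e_{j-1}}+10JK$.

Define $\gamma=10J(J+1)K=O(J^{13/2})$. Since $e_{-1}\le\lambda$, we have $\sqrt{e_j}\le\sqrt\lambda+\gamma$ on every level. Summing (14) gives
$$\|U_J-F_i^\rho\|_J\le2\gamma(\sqrt\lambda+\gamma).$$
Finally, let $\hat F_i=a_B^2$ for the single block $B$ of level $J$. This is a function of the record that does not depend on $\rho$. By (12) and Hölder's inequality,
$$\|\hat F_i-U_J\|_J\le K(2\sqrt{e_J}+K)\le\gamma(\sqrt\lambda+\gamma).$$
Adding the two bounds and using $\gamma\le\sqrt\lambda$ proves Lemma 4, and with it Theorem 1. $\square$

## 6 Lower Bounds

Theorem 1 uses quantum memory, and Theorem 3 gives the competitor the same record as the learner. Neither feature can be dropped.

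**Theorem 7 (Limits).**

*i) For each $N\ge128$ there are $N$ i.i.d. sources with the following property. If each system is measured on arrival and only classical data are stored, then any forecasts $\sigma_t$ satisfy $\sum_{t\le N}\mathbf E[h(\mu_t,\sigma_t)]\ge N/128$ for one of the sources $\mu$.*

*ii) For each $n$ there are two sources and a loss in $[0,1]$ with the following property. On one of the sources, every strategy loses at least $n/100$ more in $3n$ rounds than a strategy that knows the source and chooses its own measurements.*

**Proof of $(i)$.** The argument follows the method of [CCHL21]. Let $\Gamma_1,\dots,\Gamma_N$ be anticommuting Hermitian unitaries in dimension $d$. Source $i$ emits copies of $(I+\Gamma_i/2)/d$. For real $s$ we have $\|\sum s_i\Gamma_i\|=|s|$. Hence every state $\sigma$ satisfies
$$\sum_i(\operatorname{Tr}\sigma\Gamma_i)^2\le1. \tag{15}$$

Let $\mathbf P_i$ be the law of the outcomes under source $i$, and $\mathbf P_0$ their law under copies of $I/d$. An effect $E$ has likelihood ratio $1+s_i/2$, where $s_i=\operatorname{Tr}E\Gamma_i/\operatorname{Tr}E$ has mean zero under $\mathbf P_0$.

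Use (15), the bound $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$, and the chain rule. Over $N$ rounds, the relative entropy of $\mathbf P_0$ with respect to $\mathbf P_i$ is at most $\frac14$ on average over $i$. By Pinsker's inequality, the average total variation distance is at most $8^{-1/2}$.

By (15), fewer than 16 indices satisfy $\operatorname{Tr}\sigma_t\Gamma_i>\frac14$. For uniform $i$, this event therefore has $\mathbf P_i$-probability at most $16/N+8^{-1/2}<\frac12$. Outside it, (2) gives $h(\mu_t,\sigma_t)\ge\frac1{64}$. Summing over $t$ proves $(i)$. $\square$

**Proof of $(ii)$.** Let $a_j,b_j$ be independent uniform signs, and let $X,Z$ be Pauli matrices. Both sources first emit the $n$ qubits
$$\tfrac12\big(I+(a_jX+b_jZ)/\sqrt2\big),$$
and then the symbols $a_1,\dots,a_n$. After that, $\mu$ emits $b_1,\dots,b_n$, while $\nu$ emits blanks. The loss counts wrongly predicted signs.

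Knowing $\nu$, one measures $X$ and loses $\frac12(1-1/\sqrt2)$ per index. Knowing $\mu$, one measures $(X+Z)/\sqrt2$ and loses $\frac12$ per index.

Fix a strategy and an index $j$. The inputs with other indices are independent ancillas. So the guess of $a_j$ arises from an instrument $(\mathcal I_+,\mathcal I_-)$ on qubit $j$, which is the same under both sources. Let $p_j$ be its average error probability on the eigenvectors $|\pm\rangle$ of $X$. Its excess loss under $\nu$ is $p_j/\sqrt2$.

Since $Z=|+\rangle\langle-|+|-\rangle\langle+|$, Cauchy–Schwarz on Kraus operators gives
$$\sum_{s=\pm}\|\mathcal I_s(Z)\|_1\le2\sum_{s=\pm}\sqrt{\operatorname{Tr}\mathcal I_s(|+\rangle\langle+|)\;\operatorname{Tr}\mathcal I_s(|-\rangle\langle-|)}\le4\sqrt{p_j}.$$
Given $a_j$, the two possible qubit states differ by $Z/\sqrt2$. Any later guess of $b_j$ therefore has correlation at most $\sqrt{2p_j}$ with it. The excess loss under $\mu$ is at least $\frac12(1-1/\sqrt2-\sqrt{2p_j})$.

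If the average of the $p_j$ is at least $0.02$, the total excess under $\nu$ exceeds $n/100$. Otherwise, by concavity, the total excess under $\mu$ does. $\square$

## 7 Conclusions

**Generalization.** We assumed that $\mu\in\mathcal M$, that each system has finite dimension, and that actions do not influence the source. An external apparatus may apply its own adaptive instruments before passing the systems on. Its outcomes and the remaining systems form another source, to which the theorems apply.

**Optimality properties.** A lower bound of order $\ln w_\mu^{-1}$ already holds classically, so the dependence on the prior is optimal up to the exponent. With uniform weights, Theorems 1$(iv)$ and 7$(i)$ separate observers with and without quantum memory by $\mathrm{polylog}\,N$ against $\Omega(N)$. The exponent 14 has not been optimized and is unlikely to be sharp.

**Outlook.** We have not removed the factor depending on $\ln\varepsilon^{-1}$ from Theorem 1$(ii)$. Whether $H_\infty=O(\ln w_\mu^{-1})$ is achievable for arbitrary entangled sources remains open. It is also open whether $O(\log N)$ systems suffice for constant bias in Theorem 2. Our measurements come from a minimax argument, and no computational efficiency is claimed.

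**Summary.** For every countable class of quantum sources, one measurement policy makes the Bayes posterior converge to the true conditional state of the next system. The number of errors of any fixed size is polylogarithmic in the inverse prior weight, regardless of dimension, horizon and entanglement. The classical loss bound carries over with a polylogarithmic complexity term.
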